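\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\rhat}{\widehat{R}}
\newcommand{\Thetahat}{\widehat{\Theta}}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\sgn}{sgn}

\title{Valid Inference for Risk Minimizers by Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a model produces parameters that do well on one sample, whereas the parameters of interest are those that do well on the population. Dey and Williams showed that, under uniform convergence, the near-minimizers of the empirical risk form a finite-sample confidence set for the near-minimizers of the risk. We prove this theorem at full strength in one displayed line, with no lemma, approximating sequence, or limit. The line regroups a textbook argument, and we do not claim that it is strictly simpler than that argument. We then use the same comparison to prove their plausibility and bootstrap theorems. There, one short lemma replaces the separate treatment of attained and unattained minima and weakens the sample size conditions.
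\end{abstract}

\section{Introduction}
A machine learning (ML) model is usually fitted by empirical risk minimization, so the fitted parameter changes from one training sample to the next. One way to report this uncertainty is to return every parameter whose empirical risk is within $\varepsilon$ of the best. The main theorem of \citet{dey2023} states that if the empirical risk converges uniformly, then this set covers, with prescribed probability, all parameters whose population risk is within $\delta$ of the best. No minimizer is required to exist. To allow for this, their proof selects one family of parameters approaching an infimum and another approaching a supremum, bounds a telescoping sum, and then removes the two approximation errors.

Related comparisons have a long history. Learning theory bounds the excess risk of an empirical risk minimizer by twice the uniform error; see \citet[Lemma 8.2]{devroye1996} and \citet[Lemma 4.2]{shalev2014}. \citet{koltchinskii2006} gives localized comparisons of empirical and population near-minimizers. In stochastic programming, \citet{vogel2008,vogel2011} derives finite-sample confidence sets for solution sets from uniform concentration, and \citet{fisher2019} relate empirical and population sets of good models under the name of Rashomon sets. Most recently, \citet[Theorem 4.1]{nguyen2026} state, for bounded objectives, the deterministic inclusions that underlie the theorem of Dey and Williams. It is natural to ask how little is needed to prove that theorem and the inference built on it.

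Our approach is shown in Figure~\ref{fig:idea}. A parameter is within $\varepsilon$ of the best exactly when no competitor beats it by more than $\varepsilon$. This condition concerns two parameters at a time, and the gap between two risks changes by at most twice the uniform error. The optimal values therefore never have to be found, approximated, or compared. The pairwise description is itself standard; \citet{miyazaki2026}, for instance, builds confidence sets for Fr\'echet means from it.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \draw (-2.5,1.6) node[left] {$R$} -- (4.5,1.6);
  \draw (-2.5,0) node[left] {$\rhat_S$} -- (4.5,0);
  \fill (0,1.6) circle (1.5pt) node[above] {$\vartheta$};
  \fill (2,1.6) circle (1.5pt) node[above] {$\theta$};
  \fill (-1.5,0) circle (1.5pt) node[below] {$\vartheta$};
  \fill (3.5,0) circle (1.5pt) node[below] {$\theta$};
  \draw[very thick] (0,1.6) -- node[above] {$\delta$} (2,1.6);
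  \draw[very thick] (-1.5,0) -- node[below] {$\varepsilon$} (3.5,0);
  \draw[dashed,->] (0,1.6) -- node[left] {$(\varepsilon-\delta)/2\;$} (-1.42,0.09);
  \draw[dashed,->] (2,1.6) -- node[right] {$\;(\varepsilon-\delta)/2$} (3.42,0.09);
\end{tikzpicture}
\caption{If each risk moves by at most $(\varepsilon-\delta)/2$, a gap of $\delta$ grows to at most $\varepsilon$.}
\label{fig:idea}
\end{figure}

This paper offers the following:
\begin{itemize}
  \item A one-line proof of the coverage theorem. It is much shorter than the original, but it uses the same estimates as the textbook excess risk bound, and so falls short of a strict simplification of that argument.
  \item The two-sided bound on the confidence set at level $1-\alpha$, where Dey and Williams state $1-2\alpha$.
  \item One lemma that yields both the validity of the plausibility function and the bootstrap theorem. Validity turns out to need no additional data when the risk minimizer fails to exist, and the general bootstrap condition $\varepsilon\le\delta/2$ relaxes to $\varepsilon<\delta$.
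\end{itemize}

Section~\ref{sec:problem} fixes notation. Section~\ref{sec:sets} proves the main theorem and bounds the size of the confidence set. Section~\ref{sec:regions}, which the main theorem does not need, treats plausibility and the bootstrap. Section~\ref{sec:comparison} sets our proofs beside the closest earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{The Learning Problem}\label{sec:problem}
An ML model $(\Hc,L)$ consists of hypotheses $\Hc=\{x\mapsto h(x;\theta)\mid\theta\in\Theta\}$ and a real-valued loss $L$. Given a sample $S=((X_i,Y_i))_{i=1}^m\sim\D^m$, the risk, the empirical risk, and the uniform error are
\[
R(\theta)=\mathrm{E}_{\D}[L(h(X;\theta),Y)],\quad
\rhat_S(\theta)=\frac1m\sum_{i=1}^m L(h(X_i;\theta),Y_i),\quad
\Delta_S=\sup_{\theta\in\Theta}|\rhat_S(\theta)-R(\theta)|.
\]
Following \citet{dey2023}, we treat risks as finite and the events under discussion as measurable. Throughout, $0<\alpha<1$. The definitions in this paper are theirs.

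\begin{definition}\label{def:uc}
A real-valued function $w$ is a \emph{witness} to uniform convergence if, for all $t>0$ and all $\alpha$, we have $\Pr[\Delta_S\le t]\ge1-\alpha$ whenever $m\ge w(t,\alpha)$. When a witness exists, the \emph{uniform convergence function} is $f(t,\alpha)=\inf_w\lceil w(t,\alpha)\rceil$, the infimum being over all witnesses.
\end{definition}

A set of integers whose infimum is at most $m$ has a member that is at most $m$. Hence
\begin{equation}\label{eq:uc}
m\ge f(t,\alpha)\quad\Longrightarrow\quad\Pr[\Delta_S\le t]\ge1-\alpha .
\end{equation}

\begin{definition}\label{def:sets}
For $\delta,\varepsilon\ge0$, the population and empirical sets of near-minimizers are
\begin{align*}
\Theta_0^\delta&=\{\theta\in\Theta\mid R(\theta)-R(\vartheta)\le\delta\text{ for all }\vartheta\in\Theta\},\\
\Thetahat_S^\varepsilon&=\{\theta\in\Theta\mid \rhat_S(\theta)-\rhat_S(\vartheta)\le\varepsilon\text{ for all }\vartheta\in\Theta\}.
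\end{align*}
\end{definition}

Dey and Williams write these conditions as $R(\theta)\le\inf R+\delta$ and $\rhat_S(\theta)\le\inf\rhat_S+\varepsilon$. The sets are the same, since a number is at most an infimum exactly when it is a lower bound. A risk minimizer $\theta_0$ is a member of $\Theta_0^0$.

\section{Confidence Sets from Pairwise Comparisons}\label{sec:sets}
The following statement contains both coverage theorems in Section 3 of \citet{dey2023}.

\begin{theorem}\label{thm:main}
If $f$ is the uniform convergence function of the model, $0\le\delta\le\varepsilon$, and $m\ge f((\varepsilon-\delta)/2,\alpha)$, then\footnote{When $\delta=\varepsilon$, the hypothesis refers to $f(0,\alpha)$, which presupposes that Definition~\ref{def:uc} is also imposed at $t=0$. The proof is the same.}
\[
\Pr[\Theta_0^\delta\subseteq\Thetahat_S^\varepsilon]\ge1-\alpha .
\]
In particular, taking $\delta=0$, a risk minimizer $\theta_0$ lies in $\Thetahat_S^\varepsilon$ with probability at least $1-\alpha$ when $m\ge f(\varepsilon/2,\alpha)$.
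\end{theorem}
\begin{proof}
With probability at least $1-\alpha$ we have $2\Delta_S\le\varepsilon-\delta$. Then, for all $\theta\in\Theta_0^\delta$ and $\vartheta\in\Theta$,
\[
\rhat_S(\theta)-\rhat_S(\vartheta)\;\le\;R(\theta)-R(\vartheta)+2\Delta_S\;\le\;\varepsilon,
\]
which says that $\theta\in\Thetahat_S^\varepsilon$.
\end{proof}

Coverage is informative only if the set is also small. Since $\Delta_S$ is symmetric in the two risks, we equally have, for every sample $S$ and all $\theta,\vartheta\in\Theta$,
\begin{equation}\label{eq:reverse}
R(\theta)-R(\vartheta)\le\rhat_S(\theta)-\rhat_S(\vartheta)+2\Delta_S .
\end{equation}
This bounds the size of the set on the same event that gives coverage.

\begin{theorem}\label{thm:size}
If $m\ge f(\varepsilon/2,\alpha)$, then $\Pr[\Theta_0^0\subseteq\Thetahat_S^\varepsilon\subseteq\Theta_0^{2\varepsilon}]\ge1-\alpha$.
\end{theorem}
\begin{proof}
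On the event $2\Delta_S\le\varepsilon$, the first inclusion was just proved. The second holds because the right side of \eqref{eq:reverse} is at most $2\varepsilon$ for $\theta\in\Thetahat_S^\varepsilon$.
\end{proof}

The tolerance that $f$ assigns to a sample of size $m$ is
\[
\varepsilon(m,\alpha)=\inf\{\varepsilon>0\mid m\ge f(\varepsilon/2,\alpha)\}.
\]
It is at most $t$ once $m\ge f(t/2,\alpha)$, so it decreases to $0$ as $m\to\infty$. Applying \eqref{eq:uc} to tolerances that decrease to the infimum, and using continuity of probability from above, gives
\begin{equation}\label{eq:endpoint}
\Pr[2\Delta_S\le\varepsilon(m,\alpha)]\ge1-\alpha .
\end{equation}

\begin{corollary}
For each $\zeta>0$, $\Pr[\Thetahat_S^{\varepsilon(m,\alpha)}\subseteq\Theta_0^\zeta]\to1$ as $m\to\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:reverse}, the inclusion holds when $\varepsilon(m,\alpha)+2\Delta_S\le\zeta$. The left side tends to $0$ in probability.
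\end{proof}

\subsection{Examples}
In both examples there are no inputs, the labels are uniform on $\{-1,1\}$, and $h(x;\theta)=\theta$. We write $\overline{Y}$ for the sample mean. The first example shows that the proof of Theorem~\ref{thm:main} can be lossless.

\begin{example}\label{ex:sharp}
Fix $\delta\ge0$, let $\Theta=\{-2,-1,1,2\}$, and let $L(\theta,y)=1+\delta(|\theta|-1)+\sgn(\theta y)$. Then
\[
R(\theta)=1+\delta(|\theta|-1),\qquad \rhat_S(\theta)=R(\theta)+\sgn(\theta)\overline{Y},\qquad \Delta_S=|\overline{Y}|.
\]
Here $\Theta_0^\delta=\Theta$, and the largest gap between two empirical risks is $\delta+2\Delta_S$. At every sample size, coverage therefore occurs if and only if $2\Delta_S\le\varepsilon-\delta$.
\end{example}

The second example shows that the confidence set can meet sets of near-minimizers that it fails to contain.

\begin{example}\label{ex:meet}
Let $\Theta=\{1,2,3,\ldots\}$ and $L(\theta,y)=1+1/\theta+(-1)^\theta y$, so that $R(\theta)=1+1/\theta$ has no minimizer. Take a sample with $\overline{Y}=\varepsilon/2>0$. Then $2\Delta_S=\varepsilon$, and $\Thetahat_S^\varepsilon$ consists of the odd integers $\theta\ge1/\varepsilon$. For each $\delta>0$, it meets $\Theta_0^\delta=\{\theta\mid\theta\ge1/\delta\}$ but does not contain it.
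\end{example}

\section{Assigning Confidence to Regions}\label{sec:regions}
To assess a fixed region $A\subseteq\Theta$, Dey and Williams use its \emph{plausibility}
\[
\pl_\varepsilon(A)=\Pr[\Thetahat_S^\varepsilon\cap A\ne\varnothing\mid\Thetahat_S^\varepsilon\ne\varnothing].
\]
They bound it by proving a containment, although one common point is all that is required. Example~\ref{ex:meet} shows that containment asks for more, so we look for the point directly.

In this section $R$ is bounded below, as it is for any nonnegative loss; otherwise every $\Theta_0^\delta$ is empty. Like Dey and Williams, we assume that the conditional probabilities are defined. A set that meets $A$ is nonempty, so the conditioning can only increase the probability of meeting $A$, and we may drop it when proving lower bounds.

\subsection{Validity of Plausibility}
The idea is that a parameter excluded from the confidence set is beaten empirically by a margin of more than $\varepsilon$, and this margin offsets the uniform error.

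\begin{lemma}\label{lem:replace}
Let $\varepsilon>0$ and $c\ge0$, and let $T$ be any sample with $2\Delta_T\le\varepsilon+c$. For every $\theta\in\Theta$ there is a $\vartheta\in\Thetahat_T^\varepsilon$ with $R(\vartheta)\le R(\theta)+c$.
\end{lemma}
\begin{proof}
If $\theta\in\Thetahat_T^\varepsilon$, take $\vartheta=\theta$. Otherwise $\rhat_T(\theta)-\varepsilon>\inf\rhat_T\ge\inf R-\Delta_T>-\infty$. Any $\vartheta$ whose empirical risk is close enough to $\inf\rhat_T$ then lies in $\Thetahat_T^\varepsilon$ and has $\rhat_T(\vartheta)-\rhat_T(\theta)<-\varepsilon$. By \eqref{eq:reverse}, $R(\vartheta)-R(\theta)\le-\varepsilon+2\Delta_T\le c$.
\end{proof}

\begin{corollary}\label{cor:valid}
Let $\varepsilon>0$ and $\varepsilon\ge\varepsilon(m,\alpha)$. If $A$ contains a nonempty $\Theta_0^\delta$, then $\pl_\varepsilon(A)\ge1-\alpha$.
\end{corollary}
\begin{proof}
On the event in \eqref{eq:endpoint}, apply Lemma~\ref{lem:replace} with $T=S$, $c=0$, and $\theta\in\Theta_0^\delta$.
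\end{proof}

\begin{quote}
\begin{remark}\label{rem:tolerance}
Dey and Williams assume $m\ge f(\varepsilon/2,\alpha)$ when $\theta_0$ exists, and $m\ge\inf_{0<\eta<\varepsilon}f((\varepsilon-\eta)/2,\alpha)$ when it does not. The first condition implies $\varepsilon\ge\varepsilon(m,\alpha)$, so it suffices in both cases. By integrality, the second says exactly that $\varepsilon>\varepsilon(m,\alpha)$. It follows also that the two tolerances in their bootstrap theorem, defined as the infima of $\varepsilon$ under these two conditions, both equal $\varepsilon(m,\alpha)$.
\end{remark}
\end{quote}

\subsection{Bootstrapping the Plausibility}
Since $\D$ is unknown, the plausibility is estimated by resampling. Given $S$, let $T$ consist of $m$ independent uniform draws from $S$, and put
\[
\pl^{\mathrm{boot},S}_\varepsilon(A)=\Pr\nolimits_T[\Thetahat_T^\varepsilon\cap A\ne\varnothing\mid\Thetahat_T^\varepsilon\ne\varnothing].
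\]

\begin{definition}
A witness $w$ is \emph{strong} if, whenever $m\ge w(t,\alpha)$, every sequence $S$ of $m$ possible observations satisfies $\Pr_T[\sup_\theta|\rhat_T(\theta)-\rhat_S(\theta)|\le t]\ge1-\alpha$. The \emph{strong uniform convergence function} is obtained by restricting the infimum in Definition~\ref{def:uc} to strong witnesses.
\end{definition}

From now on we assume that a strong witness exists, and we compute $\varepsilon(m,\alpha)$ from the strong function. The argument for \eqref{eq:endpoint} still applies, and it also gives, for every $S$,
\begin{equation}\label{eq:boot}
\Pr\nolimits_T\Big[2\sup_\theta|\rhat_T(\theta)-\rhat_S(\theta)|\le\varepsilon(m,\alpha)\Big]\ge1-\alpha .
\end{equation}

\begin{theorem}\label{thm:boot}
Write $\varepsilon=\varepsilon(m,\alpha)$. Suppose that $\Theta_0^\delta\subseteq A$, $\varepsilon\le\delta$, and $\Theta_0^{\delta-\varepsilon}\ne\varnothing$. Then
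\[
\Pr\nolimits_S\big[\pl^{\mathrm{boot},S}_{\varepsilon}(A)\ge1-\alpha\big]\ge1-\alpha .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ and fix $\theta\in\Theta_0^{\delta-\varepsilon}$. With probability at least $1-\alpha$, the sample satisfies $2\Delta_S\le\varepsilon$. For each such $S$, \eqref{eq:boot} and the triangle inequality give $2\Delta_T\le2\varepsilon$ with probability at least $1-\alpha$ over $T$. For each such $T$, Lemma~\ref{lem:replace} with $c=\varepsilon$ gives a $\vartheta\in\Thetahat_T^\varepsilon$ with $R(\vartheta)\le R(\theta)+\varepsilon$. Thus $\vartheta\in\Theta_0^\delta\subseteq A$.

The value $\varepsilon=0$ arises only when the loss ignores the data. Indeed, \eqref{eq:boot} then holds with tolerance $0$ at all larger sample sizes. Apply it to $k$ copies each of two possible observations. If their losses differed at some parameter, we would get $\binom{2k}{k}4^{-k}\ge1-\alpha$ for all large $k$, which is false. So $\rhat_T=R$ and $\Thetahat_T^0=\Theta_0^0\subseteq A$ for every $T$, and the plausibility is $1$.
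\end{proof}

The set $\Theta_0^{\delta-\varepsilon}$ is nonempty if $\varepsilon<\delta$, and also if $\varepsilon=\delta$ and $\theta_0$ exists. In view of Remark~\ref{rem:tolerance}, Theorem~\ref{thm:boot} therefore contains both parts of the bootstrap theorem of Dey and Williams. Their part (a) assumes $\varepsilon\le\delta$ and the existence of population and empirical minimizers, and their part (b) assumes $\varepsilon\le\delta/2$ with $\delta>0$. Their asymptotic statement follows because $\varepsilon(m,\alpha)\to0$.

In practice one draws $B$ independent resamples, each conditioned on $\Thetahat_T^\varepsilon\ne\varnothing$, and reports the fraction $\widehat{\pl}{}^{\mathrm{boot},S}_\varepsilon(A)$ for which $\Thetahat_T^\varepsilon$ meets $A$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:boot}, for every $\gamma>0$,
\[
\Pr\big[\widehat{\pl}{}^{\mathrm{boot},S}_{\varepsilon}(A)\ge1-\alpha-\gamma\big]\ge1-\alpha-e^{-2B\gamma^2}.
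\]
\end{corollary}
\begin{proof}
Given $S$, the estimate is an average of $B$ independent indicators with mean $\pl^{\mathrm{boot},S}_\varepsilon(A)$. Such an average falls more than $\gamma$ below its mean with probability at most $e^{-2B\gamma^2}$ \citep{hoeffding1963}. Combine this with Theorem~\ref{thm:boot} by a union bound.
\end{proof}

Since $2\ge6/(4\gamma+3)$, this implies the corresponding bound of Dey and Williams, whose error term is $\exp(-6B\gamma^2/(4\gamma+3))$.

\section{Comparison to Earlier Proofs}\label{sec:comparison}
\citet{dey2023} give three separate arguments for coverage of $\theta_0$, coverage of $\Theta_0^\delta$, and the size bound. Each introduces approximate optimizers and then lets their errors tend to zero. In Section~\ref{sec:sets}, all three results come from one inequality and its mirror image.

The closest recent statement is Theorem 4.1 of \citet{nguyen2026}. For bounded objectives, it gives $|\inf\rhat_S-\inf R|\le\Delta_S$ together with the inclusions $\Theta_0^a\subseteq\Thetahat_S^{a+2\Delta_S}$ and $\Thetahat_S^a\subseteq\Theta_0^{a+2\Delta_S}$. \citet{huang2025} study such transfers of near-optimality more generally. The inclusions are thus known. Our proof of them makes no comparison of optimal values and assumes no boundedness, but these are small savings.

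The shortest earlier argument we know is the proof of Lemma 4.2 in \citet{shalev2014}, which bounds the risk of an exact empirical minimizer. After exchanging the two risks and inserting the slack $\delta$, it reads
\[
\rhat_S(\theta)\le R(\theta)+\Delta_S\le R(\vartheta)+\delta+\Delta_S\le\rhat_S(\vartheta)+\delta+2\Delta_S ,
\]
and this also proves Theorem~\ref{thm:main}. Our proof merges the first and last steps. Both rest on the same three facts: the error bound at $\theta$, the error bound at $\vartheta$, and the near-optimality of $\theta$. We have not found a proof that uses fewer. In Example~\ref{ex:sharp}, all three hold with equality for one pair of parameters, so none can be weakened. Credit for the idea behind Theorem~\ref{thm:main} belongs to this classical argument.

For the results of Section~\ref{sec:regions}, the only earlier proofs we know are those of Dey and Williams. Their bootstrap proof places a set of minimizers or near-minimizers for $S$ inside $A$, and then covers that set using $T$. This is done once with exact minimizers and again with auxiliary tolerance $\delta/4$. Lemma~\ref{lem:replace} compares $T$ directly with the population, which removes the intermediate set, the second argument, and the factor of two. We have not seen this step used for these results before.

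\section{Concluding Remarks and Future Work}\label{sec:conclusion}
Once near-optimality is written as a comparison between two parameters, the coverage theorem follows from one use of the triangle inequality. Reversing that inequality bounds the size of the confidence set. Applying it to an excluded parameter and a competitor that excludes it gives the plausibility and bootstrap theorems.

These arguments are driven by errors in differences of risks, which can be much smaller than $2\Delta_S$ when the losses of different parameters are strongly correlated. Localized bounds of the kind in \citet{koltchinskii2006} exploit this. It would be useful to learn whether they can be combined with Lemma~\ref{lem:replace} to give less conservative bootstrap tests at finite sample sizes.

\end{document}
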